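# Sharp Bounds on the Conditioning of the AHO and TTT Search Directions in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu's finite precision analysis of interior-point methods for semidefinite programming ties the accuracy of a search direction to the condition number of a Newton matrix. In his experiments this number tended to be smaller for the AHO direction than for the TTT family, which contains the HKM and NT directions. He asked whether this holds in general, and whether it is why AHO is more accurate. We determine the relation between the two condition numbers, up to factors depending on the dimension, for normalized problems and iterates in a fixed neighborhood of the central path.

Let $\mu$ be the normalized duality gap and $\epsilon$ the machine precision. With the row scaling of Gu's analysis, every TTT matrix has condition number at least of order $\mu^{-1/2}$, so his criterion cannot certify progress below $\mu\approx\epsilon^{2/3}$. At most feasible points close to the central path, no other diagonal row scaling helps. Under the best such scalings, each of the two condition numbers is bounded by the geometric mean of the other and $1/\mu$. Problems of order three attain every pair of values that these bounds allow. AHO is never worse under uniform strict complementarity, but can otherwise be worse by a factor $\mu^{-1/2}$.

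Combined with Gu's blockwise backward error estimates, our bounds also remove the TTT condition number from the one-step error bound. The improved bound is attained.

## 1 Introduction

We consider the semidefinite program (SDP) and its dual,

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^Ty+Z=C,\ Z\succeq0\}.$$

Here $X$, $Z$ and $C$ lie in the space $\mathbf S^n$ of symmetric matrices of order $n\ge2$, and $\mathcal AX=(A_1\bullet X,\dots,A_m\bullet X)^T$ has rank $m$. An iterate $(X,Z,y)$ has $X,Z\succ0$, and we write $\mu=X\bullet Z/n$. The *central path* consists of the feasible iterates with $XZ=\mu I$.

### 1.1 The Search Directions

For nonsingular $P$, let $\mathbf H_P(M)$ be the symmetric part of $PMP^{-1}$. The Monteiro–Zhang (MZ) direction [7, 13] with centering parameter $\sigma\in[0,1)$ is the solution $d=(dX,dZ,dy)$ of

$$\begin{aligned}\mathbf H_P(dX\,Z+X\,dZ)&=\sigma\mu I-\mathbf H_P(XZ),\\ dZ+\mathcal A^Tdy&=C-Z-\mathcal A^Ty,\\ \mathcal A\,dX&=b-\mathcal AX.\end{aligned}\tag{1.1}$$

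The AHO direction [2] has $P=I$. We write $\mathcal J_A$ for its coefficient matrix.

The TTT family, introduced by Todd, Toh and Tütüncü [9], has a symmetric Schur complement. Gu [5] parameterized it by

$$P=BH,\qquad Z=H^TH,\qquad HXH^T=\Sigma^2,\tag{1.2}$$

where $B=\mathrm{diag}(\beta_i)$ and $\Sigma=\mathrm{diag}(\sigma_i)$ are positive. An orthogonal factor on the left of $P$ does not change the direction, and as in [5, §4.4] we take it to be $I$. The choices $B=I$ and $B=\Sigma^{-1}$ give the HKM directions, and $B=\Sigma^{-1/2}$ gives the NT direction. We write $\mathcal J_B$ for the coefficient matrix. The rows of $H$ are left eigenvectors of $XZ$. They are unique up to order and sign when the eigenvalues are simple.

Let $\phi_i$ and $\psi_i$ be the norms of the $i$-th rows of $H$ and $\Sigma H^{-T}$, with maxima $\phi$ and $\psi$. Gu's error analysis uses the matrix $\mathcal J_S$ obtained by dividing row $(i,j)$ of the first block of $\mathcal J_B$ by

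$$S_{ij}=\frac{\phi_i\phi_j}{2}\Big(\frac{\beta_i}{\beta_j}+\frac{\beta_j}{\beta_i}\Big)+\frac{(\phi+\psi)^2}{2}\Big(\frac{\beta_i\sigma_i}{\beta_j\sigma_j}+\frac{\beta_j\sigma_j}{\beta_i\sigma_i}\Big).\tag{1.3}$$

His experiments use $\kappa_s(\mathcal J)$, the condition number after all rows are scaled to unit length. By van der Sluis's theorem [12], $\kappa_s(\mathcal J)\le\sqrt N\,\kappa(D\mathcal J)$ for every nonsingular diagonal $D$, where $N$ is the order of $\mathcal J$. Lower bounds on $\kappa_s$ therefore apply to all diagonal row scalings.

### 1.2 Earlier Work

Alizadeh, Haeberly and Overton [2] proved that $\mathcal J_A$ is nonsingular at a nondegenerate, strictly complementary solution. Nayakkankuppam and Overton [8] studied the conditioning of such solutions.

For normalized iterates near the central path, Gu's criteria [5, (3.18), (4.26)] say that progress may stop when

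$$\mu\approx\epsilon\,\kappa(\mathcal J_A)\quad\text{(AHO)},\qquad\qquad \mu\approx\epsilon\,\kappa(\mathcal J_S)\quad\text{(TTT)}.\tag{1.4}$$

He noted that $\mathcal J_S$ could be ill-conditioned, and proposed choosing $B$ to make $\kappa(BH)$ small. He left open the comparison with AHO and the best choice of $B$ [5, §§5.1, 6].

Later work produced other well-conditioned systems under nondegeneracy assumptions. Toh [10] found directions with a symmetric Schur complement whose Jacobians stay well-conditioned along the central path. Toh [11] and Chiu and Zhang [4] gave well-conditioned reformulations of the Newton equations. Chan and Sun [3] proved nonsingularity of the generalized Jacobians of a nonsmooth reformulation, without strict complementarity. We know of no earlier sharp comparison of the matrices in §1.1. Our comparison needs neither nondegeneracy nor strict complementarity.

### 1.3 Main Results

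All general statements are made under the normalization and centrality assumptions of §1.4. Two quantities govern the answer. The first, $\kappa_0$, is the sensitivity of the direction to changes in $b$ and $C$. The second, $\nu$, is defined in (2.3) and satisfies $1\lesssim\nu\lesssim\kappa_0\lesssim\kappa_s(\mathcal J_A)$.

1. **A lower bound for the whole TTT family.** For every $B$,
$$\kappa(\mathcal J_S)\asymp\sqrt{\nu/\mu}\ \gtrsim\ \mu^{-1/2}.$$
The same estimate holds for $\kappa_s(\mathcal J_B)$ at most feasible points close to the central path (Theorems 4.1 and 4.3).

2. **The exact relation to AHO.** For every $B$,
$$\kappa_s(\mathcal J_B)\lesssim\sqrt{\kappa_s(\mathcal J_A)/\mu},\qquad \kappa_s(\mathcal J_A)\lesssim\sqrt{\kappa_s(\mathcal J_B)/\mu}.$$
Every pair of values allowed by these inequalities occurs, up to constants (Theorem 5.1). On one fixed SDP, AHO is worse than all TTT directions by a factor $\mu^{-1/2}$ (Theorem 5.2).

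3. **The role of $B$.** Under uniform strict complementarity, $\kappa(\mathcal J_A)\lesssim\kappa_s(\mathcal J_B)$. If $\kappa(\mathcal J_A)$ is also bounded, then every $B$ gives $\kappa_s(\mathcal J_B)\asymp\min_{B'}\kappa(B'H)$ (Theorem 4.5).

4. **The one-step error.** Given Gu's backward error estimates, $\kappa(\mathcal J_S)$ in (1.4) can be replaced by $\kappa_0$ (Theorem 4.6). In terms of $\kappa_0$ and $\mu$, no further improvement is possible (Proposition 5.3).

In §2 we put all MZ systems in a common form. In §3 and §4 we analyze the AHO and TTT matrices. In §5 we construct the examples and compare the bounds with Gu's tables. Two longer proofs are in the Appendix.

### 1.4 Notation and Conventions

We identify $\mathbf S^n$ isometrically with $\mathbf R^{n(n+1)/2}$ in the usual way. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\kappa(M)=\|M\|_2\|M^{-1}\|_2$. We fix $\Gamma\ge1$ and make two assumptions throughout.

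**Assumption 1.1.** *The numbers $\|X\|_2$ and $\|Z\|_2$, and the singular values of $\mathcal A$, lie in $[1/\Gamma,\Gamma]$.*

**Assumption 1.2.** *The eigenvalues of $XZ$ lie in $[\mu/2,3\mu/2]$.*

The first holds for some $\Gamma$ near any solution with $X^*\ne0$ and $Z^*\ne0$. The second says that $\frac\mu2Z^{-1}\preceq X\preceq\frac{3\mu}2Z^{-1}$. Iterates need not be feasible unless we say so.

We write $f\lesssim g$ if $f\le cg$ for a constant $c$ depending only on $n$ and $\Gamma$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants never depend on $B$ or $\mu$. The assumptions give $\lambda_{\min}(X)\asymp\lambda_{\min}(Z)\asymp\mu\lesssim1$.

## 2 A Common Form for the Newton Equations

### 2.1 The Scaled Equations

For any factorization $Z=H^TH$, define operators on $\mathbf S^n$ by

$$\mathcal PU=HUH^T,\qquad \mathcal DV=\mu H^{-T}VH^{-1}.$$

They satisfy

$$\mathcal P^T\mathcal D=\mu I,\qquad \|\mathcal P\|_2\asymp\|\mathcal D\|_2\asymp1,\qquad \|\mathcal P^{-1}\|_2\asymp\|\mathcal D^{-1}\|_2\asymp1/\mu.\tag{2.1}$$

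The next lemma is a version of the estimate behind Monteiro's analysis of the MZ family [7].

**Lemma 2.1.** *Let $B$ be positive diagonal, and put $a_{ij}=\frac12(\beta_i/\beta_j+\beta_j/\beta_i)\ge1$. There is an operator $\mathcal K$ with $\|\mathcal K-I\|_2\le1/\sqrt2$ such that*

$$\mathbf H_{BH}(dX\,Z+X\,dZ)_{ij}=a_{ij}\,(\mathcal P\,dX+\mathcal K\mathcal D\,dZ)_{ij}.$$

*If $HXH^T$ is diagonal, then $\mathcal K$ multiplies each entry by a number in $[1/2,3/2]$.*

**Proof.** Put $p=\mathcal P\,dX$, $q=\mathcal D\,dZ$ and $Y=HXH^T/\mu$. Then $\|Y-I\|_2\le1/2$ and $H(dX\,Z+X\,dZ)H^{-1}=p+Yq$. The identity therefore holds with

$$(\mathcal Kq)_{ij}=t_{ij}(Yq)_{ij}+t_{ji}(Yq)_{ji},\qquad t_{ij}=\frac{\beta_i^2}{\beta_i^2+\beta_j^2}.$$

Since $t_{ij}+t_{ji}=1$, convexity gives $\|\mathcal Kq-q\|^2\le2\|(Y-I)q\|^2\le\|q\|^2/2$. If $Y$ is diagonal, the multiplier is $t_{ij}Y_{ii}+t_{ji}Y_{jj}$. ∎

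The SVD of $PZ^{-1/2}$ shows that every nonsingular $P$ is an orthogonal matrix times some $BH$. Thus every MZ matrix is obtained from a matrix

$$\mathcal J_{\mathcal K}=\begin{pmatrix}\mathcal P&\mathcal K\mathcal D&0\\0&I&\mathcal A^T\\\mathcal A&0&0\end{pmatrix},\qquad \|\mathcal K-I\|_2\le1/\sqrt2,\tag{2.2}$$

by a nonsingular transformation of the first block row. We may use a single $H$ for all directions here. Changing $H$ only transforms that row orthogonally and conjugates $\mathcal K$ by an orthogonal operator.

### 2.2 Two Invariants

Let $L=\ker\mathcal A$, and define

$$\Lambda_p=\max_{0\ne U\in L}\frac{\|U\|}{\|\mathcal PU\|},\qquad \Lambda_d=\max_{0\ne V\in L^\perp}\frac{\|V\|}{\|\mathcal DV\|},\qquad \Lambda=\max(\Lambda_p,\Lambda_d),\qquad \nu=\mu\Lambda^2.\tag{2.3}$$

An empty maximum is zero. These numbers do not depend on $H$.

Let $\kappa_0$ be the spectral norm of the last two block columns of $\mathcal J_A^{-1}$. It is the norm of the linear map taking a change in $(C,b)$ to the resulting change in the AHO direction. The following lemma, proved in Appendix A, shows that all MZ directions have this sensitivity, up to constants.

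**Lemma 2.2.** *Every matrix (2.2) is nonsingular. Write $\mathcal J_{\mathcal K}^{-1}=(\mathcal G_{\mathcal K},\mathcal F_{\mathcal K})$, where $\mathcal G_{\mathcal K}$ is the first block column. Then*

$$\|\mathcal G_{\mathcal K}\|_2\asymp\Lambda,\qquad \|\mathcal F_{\mathcal K}\|_2\asymp\kappa_0,\qquad 1\lesssim\nu\lesssim\kappa_0\lesssim\Lambda\lesssim1/\mu.$$

*In particular, $\kappa(\mathcal J_{\mathcal K})\asymp\Lambda=\sqrt{\nu/\mu}$.*

**Lemma 2.3.** *Let $\mathcal J$ be obtained from (2.2) by a nonsingular transformation of the first block row. Let $\mathcal C$ be that block row of $\mathcal J$ with its rows normalized, and put $\chi=1/\sigma_{\min}(\mathcal C)$. Then*

$$\max(\kappa_0,\chi)\lesssim\kappa_s(\mathcal J)\lesssim\kappa_0\chi.$$

**Proof.** The rows in the last two blocks have norm $\asymp1$, so we may leave them unscaled. The scaled matrix then has norm $\asymp1$, and the last two block columns of its inverse are $\mathcal F_{\mathcal K}$. Its smallest singular value is at most that of $\mathcal C$. This gives the lower bound.

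Given $r$, choose $(U,V)$ of norm at most $\chi\|r\|$ with $\mathcal C(U,V,0)=r$. The solution for the right-hand side $(r,0,0)$ is

$$(U,V,0)-\mathcal F_{\mathcal K}(V,\mathcal AU).\tag{2.4}$$

Since $\chi\ge1$, this gives the upper bound. ∎

Orthonormalizing the first block row makes $\chi=1$. So $\kappa_0$ is also, up to constants, the best condition number obtainable by rewriting the complementarity equations.

## 3 Analysis of the AHO Matrix

**Theorem 3.1.** *We have*

$$\kappa_0\lesssim\kappa_s(\mathcal J_A)\lesssim\kappa(\mathcal J_A)\lesssim\min\Big\{\sqrt{\nu/\mu},\ \frac{\kappa_0}{\lambda_{\min}(X+Z)}\Big\}.$$

**Proof.** The first two inequalities follow from Lemma 2.3 and van der Sluis's theorem. Since $\|\mathcal J_A\|_2\asymp1$, it remains to bound the inverse.

Write $Z=Q\,\mathrm{diag}(z)Q^T$ with $Q$ orthogonal. Take $H=\mathrm{diag}(z)^{1/2}Q^T$ and $B=\mathrm{diag}(z)^{-1/2}$, so that $BH=Q^T$. After an orthogonal transformation, the first block row of $\mathcal J_A$ is that of (2.2) with its rows multiplied by $a_{ij}\ge1$. Hence $\|\mathcal J_A^{-1}\|_2\le\|\mathcal J_{\mathcal K}^{-1}\|_2\lesssim\Lambda$.

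For the other bound, solve the Lyapunov equation $U(X+Z)+(X+Z)U=2r$. Then $\|U\|\le\|r\|/\lambda_{\min}(X+Z)$ and $\mathbf H_I(UZ+XU)=r$. Now use (2.4) with $V=U$. ∎

Near a strictly complementary solution, $\lambda_{\min}(X+Z)$ is bounded away from zero. The unscaled AHO matrix then attains the optimal order $\kappa_0$.

## 4 Analysis of the TTT Matrices

### 4.1 The Lower Bound

**Theorem 4.1.** *For every $H$ and $B$ in (1.2),*

$$\kappa(\mathcal J_S)\asymp\sqrt{\nu/\mu},\tag{4.1}$$

$$\max\Big\{\kappa_0,\ \min_i\phi_i^2\cdot\sqrt{\nu/\mu}\Big\}\lesssim\kappa_s(\mathcal J_B)\lesssim\sqrt{\nu/\mu}.\tag{4.2}$$

**Proof.** Since $\phi\asymp\psi\asymp1$ and $\sigma_i\asymp\sqrt\mu$, the factors (1.3) satisfy $S_{ij}\asymp a_{ij}$. By Lemma 2.1, $\mathcal J_S$ is $\mathcal J_{\mathcal K}$ with its rows multiplied by numbers $\asymp1$. Lemma 2.2 gives (4.1), and van der Sluis's theorem gives the upper bound in (4.2).

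Here $\mathcal K$ is diagonal, so row $(i,j)$ of $(\mathcal P,\mathcal K\mathcal D)$ has norm

$$N_{ij}\asymp\phi_i\phi_j+\psi_i\psi_j.\tag{4.3}$$

Let $\mathcal N$ be the diagonal operator with these entries. Then

$$\kappa_s(\mathcal J_B)=\kappa_s(\mathcal J_{\mathcal K})\asymp\kappa_0+\|\mathcal G_{\mathcal K}\mathcal N\|_2\gtrsim\kappa_0+\Lambda\min_{i,j}N_{ij}.\qquad∎$$

By (4.1), the TTT criterion in (1.4) is reached at

$$\mu\asymp(\epsilon^2\nu)^{1/3}\gtrsim\epsilon^{2/3}.$$

This holds however well-conditioned the SDP is, and whichever $B$ is chosen.

**Corollary 4.2.** *For every $B$, we have $\kappa(\mathcal J_A)\lesssim\kappa(\mathcal J_S)$ and*

$$\mu\,\kappa_s(\mathcal J_B)^2\lesssim\kappa_s(\mathcal J_A),\qquad \mu\,\kappa_s(\mathcal J_A)^2\lesssim\kappa_s(\mathcal J_B).\tag{4.4}$$

**Proof.** The first claim follows from Theorem 3.1 and (4.1). Both scaled condition numbers lie between constant multiples of $\kappa_0$ and $\sqrt{\nu/\mu}$, and $\nu\lesssim\kappa_0$. ∎

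### 4.2 Other Row Scalings

A better scaling than (1.3) might be expected to reduce (4.1). Close to the central path, it does so only at exceptional points.

Let $(X_0,Z_0,y_0)$ be a point of the central path satisfying Assumption 1.1, with parameter $\mu_0$. Let $\mathcal B_t$ be the ellipsoid of feasible pairs $(X_0+U,Z_0+V)$ with

$$U\in L,\quad V\in L^\perp,\quad \|X_0^{-1/2}UX_0^{-1/2}\|^2+\|Z_0^{-1/2}VZ_0^{-1/2}\|^2\le t^2.$$

**Theorem 4.3.** *For each $\eta\in(0,1)$ there are $c,t_0>0$, depending only on $n$, $\Gamma$ and $\eta$, with the following property. If $0<t\le t_0$, then outside a fraction $\eta$ of the volume of $\mathcal B_t$, the eigenvalues of $XZ$ are simple and*

$$\inf_B\kappa_s(\mathcal J_B)\ge c\sqrt{\nu/\mu}.$$

**Proof.** Put $H_0=Z_0^{1/2}$, $\tilde U=H_0UH_0/\mu_0$ and $\tilde V=H_0^{-1}VH_0^{-1}$. These last two matrices range over orthogonal complements in $\mathbf S^n$. Hence $T=(\tilde U+\tilde V)/t$ identifies $\mathcal B_t$ affinely with the unit ball of $\mathbf S^n$. Moreover,

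$$H_0XZH_0^{-1}=\mu_0(I+\tilde U)(I+\tilde V)=\mu_0\big(I+t(T+\Delta)\big),\qquad \|\Delta\|_2\le t.\tag{4.5}$$

For small $t$, our assumptions hold on $\mathcal B_t$ with $2\Gamma$ in place of $\Gamma$.

Let $v$ be a unit eigenvector for the largest eigenvalue of $Z_0$. Almost every $T$ has simple eigenvalues and no eigenvector orthogonal to $v$. So there is $\theta>0$ such that, outside a fraction $\eta$ of the ball, the eigenvalue gaps of $T$ are at least $\theta$ and every unit eigenvector $o$ has $|v^To|\ge\theta$. By orthogonal invariance, $\theta$ depends only on $n$ and $\eta$. Fix such a $T$.

Let $g$ be a unit left eigenvector of $T+\Delta$, with eigenvalue $\lambda$, which is real by (4.5). Then $\|(T-\lambda I)g\|\le t$. All eigenvalues of $T$ except one nearest to $\lambda$ are at distance at least $\theta/2$ from $\lambda$. So $g$ lies within $2t/\theta$ of the eigenline for that nearest eigenvalue. For $t$ small in terms of $\theta$, it follows that $\lambda$ is simple and $|v^Tg|\ge\theta/2$.

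The rows $g_i^T$ of $HH_0^{-1}$ are left eigenvectors of (4.5). Their norms lie in $[\sqrt{1-t},\sqrt{1+t}\,]$, because $(HH_0^{-1})^T(HH_0^{-1})=I+\tilde V$. Therefore

$$\phi_i=\|H_0g_i\|\ge\|Z_0\|_2^{1/2}|v^Tg_i|\gtrsim\theta\quad\text{for every }i.$$

Now apply (4.2). ∎

Actual iterates can attain this bound. In the spirit of the example in [6], minimize $X_{22}$ subject to $X_{11}=1$, with $n=2$, and let

$$X=\begin{pmatrix}1&u\\u&\mu\end{pmatrix},\qquad Z=\begin{pmatrix}\mu&0\\0&1\end{pmatrix},\qquad 0<|u|\le\tfrac12\sqrt\mu,\quad \mu\le1.$$

For $B=I$, the complementarity equation is $dX+\mathbf H_I(X\,dZ\,Z^{-1})=\sigma\mu Z^{-1}-X$. With Gu's value $\sigma=1/4$, a full step maps $(\mu,u)$ to $(\mu/4,3u/8)$, so all iterates have the displayed form. The eigenvectors of $Z^{1/2}XZ^{1/2}$ are $(1,\pm1)^T/\sqrt2$, which gives $\phi_i^2=(1+\mu)/2$. Thus $\kappa_s(\mathcal J_B)\gtrsim\mu^{-1/2}$ at every iterate. In contrast, $\mathcal J_A$ converges to a nonsingular matrix.

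### 4.3 The Strictly Complementary Case

In this subsection we assume $\lambda_{\min}(X+Z)\ge\delta>0$, and constants may also depend on $\delta$. Define

$$s=\max_i\phi_i\psi_i/\sigma_i\ \ge1.$$

When the eigenvalues of $XZ$ are simple, $s$ is the largest of their condition numbers. Row $i$ of $BH$ has norm $\beta_i\phi_i$, and column $i$ of its inverse has norm $\psi_i/(\beta_i\sigma_i)$. Hence

$$s\asymp\min_{B'}\kappa(B'H),\tag{4.6}$$

and Gu's choice $\beta_i=1/\phi_i$ attains this order. The next lemma is proved in Appendix B.

**Lemma 4.4.** *For every $B$, the number $\chi$ of Lemma 2.3 for $\mathcal J_B$ satisfies $\chi\asymp s$.*

**Theorem 4.5.** *If $\lambda_{\min}(X+Z)\ge\delta$, then for every $B$,*

$$\max\big\{\kappa(\mathcal J_A),\ s,\ \|XZ\|_2/\mu\big\}\lesssim\kappa_s(\mathcal J_B)\lesssim s\,\kappa(\mathcal J_A).$$

**Proof.** Theorem 3.1 gives $\kappa(\mathcal J_A)\asymp\kappa_0$. The identity $XZ=(B'H)^{-1}\Sigma^2(B'H)$ and (4.6) give $\|XZ\|_2\lesssim\mu s$. Now apply Lemmas 2.3 and 4.4. ∎

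Near a fixed nondegenerate, strictly complementary solution, all TTT directions therefore have $\kappa_s(\mathcal J_B)\asymp s$. Minimizing $\kappa(BH)$ gains at most a constant factor at the current iterate. Any larger benefit must come from reaching different iterates.

### 4.4 Error Analysis

We first recall what Gu establishes for his Algorithm 4.1, under his Assumptions 3.1–3.4, 4.1 and 4.2. See [5, (4.17)–(4.20), (B.1), and the proof of Lemma 4.4].

The computed factors $\tilde R$ and $\tilde H$ define $X^\dagger=\tilde R^T\tilde R$ and $Z^\dagger=\tilde H^T\tilde H$, within relative distance $O(\epsilon)$ of $X$ and $Z$. The computed singular values satisfy $\tilde R\tilde H^T=\hat\Sigma+O(\epsilon\|\tilde R\|_2\|\tilde H\|_2)$. Let $\mathcal J_Sd=r$ be system (1.1) at $(X^\dagger,Z^\dagger,y)$ with $P=B\tilde H$, scaled by (1.3) using the computed quantities. The computed direction satisfies

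$$(\mathcal J_S+\delta\mathcal J)\,\hat d=r+\delta r.\tag{4.7}$$

Put $\rho=(\|X^\dagger\|_2+\|Z^\dagger\|_2)(\|(X^\dagger)^{-1}\|_2+\|(Z^\dagger)^{-1}\|_2)$. The first block row of $\delta\mathcal J$ is $O(\epsilon\kappa(\hat\Sigma)\sqrt\rho)$, and the other two are $O(\epsilon\rho)$. The first block of $\delta r$ is $O(\epsilon\kappa(\hat\Sigma)\|\hat\Sigma\|_2)$, and the other two are $O(\epsilon(\|X\|_2+\|Z\|_2+\|y\|))$.

Suppose that $(X^\dagger,Z^\dagger)$ satisfies our assumptions, and evaluate $\mu$ and $\kappa_0$ there. If $\epsilon/\mu$ is small, then $\hat\sigma_i\asymp\sqrt\mu$ and $\rho\asymp1/\mu$. With subscripts denoting block rows, the estimates become

$$\|\delta\mathcal J_1\|_2\lesssim\frac{\epsilon}{\sqrt\mu},\quad \|\delta\mathcal J_{2,3}\|_2\lesssim\frac\epsilon\mu,\quad \|\delta r_1\|\lesssim\epsilon\sqrt\mu,\quad \|\delta r_{2,3}\|\lesssim\epsilon(1+\|y\|).\tag{4.8}$$

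**Theorem 4.6.** *There is $c>0$, depending only on $n$, $\Gamma$ and the constants in the estimates above, such that (4.7), (4.8) and $\epsilon\kappa_0\le c\mu$ imply*

$$\|\hat d-d\|\lesssim\epsilon\kappa_0\big(1+\|y\|+\|d\|/\mu\big).\tag{4.9}$$

*If also $\sigma\le1/2$ and $\|y\|\lesssim1$, then $\|\hat d-d\|/\|d\|\lesssim\epsilon\kappa_0/\mu$.*

**Proof.** The first part of Lemma 2.1 does not require $\tilde HX^\dagger\tilde H^T$ to be diagonal. So $\mathcal J_S$ is again a matrix (2.2) with its rows multiplied by numbers $\asymp1$. Apply Lemma 2.2 to each block of $\hat d-d=\mathcal J_S^{-1}(\delta r-\delta\mathcal J\,\hat d)$:

$$\|\hat d-d\|\lesssim\epsilon\Lambda\sqrt\mu\,\big(1+\|\hat d\|/\mu\big)+\epsilon\kappa_0\big(1+\|y\|+\|\hat d\|/\mu\big).$$

We have $\Lambda\sqrt\mu=\sqrt\nu\lesssim\kappa_0$. Substitute $\|\hat d\|\le\|d\|+\|\hat d-d\|$ and take $c$ small to obtain (4.9). Finally, the trace of the first equation in (1.1) gives $dX\bullet Z^\dagger+X^\dagger\bullet dZ=-(1-\sigma)n\mu$. Hence $\|d\|\gtrsim\mu$ when $\sigma\le1/2$. ∎

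The largest backward errors occur in the feasibility rows, and these are amplified only by $\kappa_0$. Gu's estimates for AHO [5, (3.11), (3.17)] give (4.9) with $\kappa(\mathcal J_A)$ in place of $\kappa_0$. Since $\kappa_0\lesssim\kappa(\mathcal J_A)$, the TTT bound is at least as good as that bound, up to constants.

## 5 Examples

Let $E_{ij}$ denote the matrix units of order three. Fix a rotation $W$ whose last column is $(1,1,1)^T/\sqrt3$.

### 5.1 All Pairs of Condition Numbers

**Theorem 5.1.** *Let $0<\mu<1$, and let $\kappa_1,\kappa_2\ge1$ satisfy $\mu\kappa_1^2\le\kappa_2$ and $\mu\kappa_2^2\le\kappa_1$. There is an SDP with $n=m=3$ and a feasible iterate with parameter $\mu$, satisfying our assumptions with $\Gamma=2$, at which $XZ$ has simple eigenvalues and*

$$\kappa_s(\mathcal J_A)\asymp\kappa_1,\qquad \kappa_s(\mathcal J_B)\asymp\kappa_2\quad\text{for all }B.$$

**Proof.** Put $k=\min(\kappa_1,\kappa_2)$. Then $k\le1/\mu$, and both targets lie in $[k,\sqrt{k/\mu}\,]$. Let

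$$\begin{gathered}x=(1,\sqrt{\mu/k},\mu),\qquad z=(\mu,\sqrt{\mu k},1),\\ A_1=\frac{E_{11}+E_{22}}{\sqrt2},\qquad A_2=\frac{E_{11}-E_{22}}{\sqrt2},\qquad A_3=\frac{E_{12}+E_{21}}{\sqrt2}.\end{gathered}\tag{5.1}$$

For rotations $Q$ and $O$, use the constraint matrices $QA_jQ^T$ and set

$$X=Q\,\mathrm{diag}(x)Q^T,\qquad Z=Q\,\mathrm{diag}(z)Q^T,\qquad H=O\,\mathrm{diag}(z)^{1/2}Q^T.$$

Then $HXH^T=\mu I$, so $\mathcal K=I$ for every $B$. The numbers $\kappa_0$, $\Lambda$ and $\kappa(\mathcal J_A)$ do not depend on $Q$ or $O$, and we compute them at $Q=O=I$.

The homogeneous complementarity equations are

$$dX_{ij}+(x_ix_j/\mu)\,dZ_{ij}=0.\tag{5.2}$$

For $i,j\le2$, the primal equations determine $dX_{ij}$, and the largest factor $\mu/(x_ix_j)$ is $k$. For $j=3$, the dual equations determine $dZ_{i3}$, and $x_ix_3/\mu\le1$. Hence $\kappa_0\asymp k$. From (2.3), $\Lambda=1/x_2=\sqrt{k/\mu}$. The matrix $\mathcal J_A$ maps $(0,E_{22},-\mathcal AE_{22})$ to a vector of norm $x_2$. With Theorem 3.1, this gives $\kappa(\mathcal J_A)\asymp\Lambda$.

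*Choice of $Q$.* At $Q=I$, the rows of the first block of $\mathcal J_A$ are orthogonal, so $\kappa_s(\mathcal J_A)\asymp k$ by Lemma 2.3. For any $Q$, row $(i,j)$ contains the entry $(Z_{ii}+Z_{jj})/2$. At $Q=W$ these entries are at least $1/3$. All rows then have norm $\asymp1$, and $\kappa_s(\mathcal J_A)\asymp\kappa(\mathcal J_A)\asymp\Lambda$. By continuity along a path from $I$ to $W$, some $Q$ gives $\kappa_s(\mathcal J_A)\asymp\kappa_1$.

*Choice of $O$.* Keep this $Q$, and note that $\mathcal J_A$ does not depend on $O$. At $O=I$, the rows of $(\mathcal P,\mathcal D)$ are orthogonal, so $\kappa_s(\mathcal J_B)\asymp k$. At $O=W$, every $\phi_i^2\ge1/3$, so $\kappa_s(\mathcal J_B)\asymp\Lambda$ by (4.2). Some intermediate $O$ gives $\kappa_s(\mathcal J_B)\asymp\kappa_2$.

Finally, replace $X$ by $H^{-1}\Sigma^2H^{-T}$, where $\Sigma^2$ has distinct diagonal entries and trace $3\mu$. As $\Sigma^2\to\mu I$, we have $\mathcal K\to I$ uniformly in $B$. A sufficiently close choice therefore changes all the scaled condition numbers by at most a factor of two. Set $b=\mathcal AX$, $C=Z$ and $y=0$. ∎

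Thus the exponent pairs $(a,a')$ attainable with $\kappa_s(\mathcal J_A)\asymp\mu^{-a}$ and $\kappa_s(\mathcal J_B)\asymp\mu^{-a'}$ form exactly the quadrilateral with vertices

$$(0,0),\qquad(\tfrac12,0),\qquad(1,1),\qquad(0,\tfrac12).$$

### 5.2 A Fixed Problem on Which AHO Is Worse

The data in Theorem 5.1 depend on $\mu$. The example in §4.2 attains the vertex $(0,\frac12)$ with fixed data. We now do the same for $(\frac12,0)$, using a variant of an example in [1].

**Theorem 5.2.** *There is an SDP with $n=m=3$ and a unique primal-dual solution, not strictly complementary, with the following property. For every small $\mu$, there are feasible iterates arbitrarily close to the central point with parameter $\mu$ at which $XZ$ has simple eigenvalues and*

$$\kappa_s(\mathcal J_A)\asymp\mu^{-1/2},\qquad \sup_B\kappa_s(\mathcal J_B)\lesssim1.$$

**Proof.** Minimize $X_{33}$ subject to $X_{11}=1$, $X_{12}=0$ and $X_{22}=2X_{13}$. The unique solution is $X^*=E_{11}$, $Z^*=E_{33}$, $y^*=0$. The central path is

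$$X=\begin{pmatrix}1&0&u\\0&2u&0\\u&0&3u^2\end{pmatrix},\qquad Z=\begin{pmatrix}3u^2&0&-u\\0&u&0\\-u&0&1\end{pmatrix},\qquad \mu=2u^2,\quad u>0.$$

Write $X=Q\,\mathrm{diag}(x)Q^T$, where $Q\to I$ and $x_1\to1$ as $u\to0$. Here $x_2=2u$ and $x_3=\mu/x_1$. Take $H=\mathrm{diag}(\mu/x_i)^{1/2}Q^T$.

In the basis $Q$, the complementarity rows have the form (5.2). After normalization, they converge to nonzero multiples of

$$dZ_{11},\quad dZ_{12},\quad dX_{13}+dZ_{13},\quad dX_{22}+2\,dZ_{22},\quad dX_{23},\quad dX_{33}.$$

A null vector of the limiting matrix annihilates these six forms and also satisfies

$$dX_{11}=dX_{12}=dZ_{23}=dZ_{33}=0,\qquad dX_{22}=2\,dX_{13},\qquad dZ_{22}=-dZ_{13}.$$

Together these give $4\,dX_{13}=0$, and then all components vanish. The limit is nonsingular, so $\kappa_s(\mathcal J_B)\lesssim1$.

Row $(2,2)$ of $\mathcal J_A$ has norm $\sqrt5\,u$, so $\kappa(\mathcal J_A)\gtrsim\mu^{-1/2}$. Now conjugate the data and iterates by the fixed rotation $W$, and replace $Q$ by $WQ$. This preserves $\kappa(\mathcal J_A)$ and the order of $\kappa_s(\mathcal J_B)$. The diagonal entries of $Z$ now tend to $1/3$. As in §5.1, it follows that $\kappa_s(\mathcal J_A)\asymp\kappa(\mathcal J_A)\gtrsim\mu^{-1/2}$. The matching upper bound follows from (4.4).

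To make the eigenvalues simple, use the feasible perturbation in (4.5) with $T=Q\,\mathrm{diag}(-1,0,1)Q^T/\sqrt2$. It preserves $\mu$. As $t\to0$, the rows of the perturbed $H$ converge to those chosen above, up to order and sign, and $\mathcal K\to I$ uniformly in $B$. The estimates persist for all sufficiently small $t$. ∎

### 5.3 Sharpness of the Error Bound

Eliminating $dX$ and $dZ$ from (1.1) gives an equation for $dy$. Its matrix is the Schur complement $\mathcal M=\mathcal A\mathcal P^{-1}\mathcal K\mathcal D\mathcal A^T$. A single rounding error in $\mathcal M$ can attain the bound of Theorem 4.6.

**Proposition 5.3.** *Let $0<\mu<1$, $1\le k\le1/\mu$ and $0<\epsilon\le\mu/k$. There is an SDP with $n=m=3$ and a central point with $\Gamma=1$, $y=0$ and $\kappa_0\asymp k$ at which the following holds for every MZ direction. If $\mathcal M_{11}$ is multiplied by $1+\epsilon$ and all other operations are exact, then*

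$$\|\hat d-d\|/\|d\|\gtrsim\epsilon\kappa_0/\mu.$$

**Proof.** Use (5.1) with $X=\mathrm{diag}(x)$, $C=Z=\mathrm{diag}(z)$ and $b=\mathcal AX$. All MZ directions coincide at this point:

$$dX=-(1-\sigma)\mu E_{33},\qquad dZ=-(1-\sigma)\,\mathrm{diag}(z_1,z_2,0),\qquad dy=-\mathcal A\,dZ.$$

Thus $dy_1=(1-\sigma)(z_1+z_2)/\sqrt2\asymp\|d\|$. Also

$$\mathcal M_{11}=\tfrac12(\mu^{-1}+k^{-1}),\qquad (\mathcal M^{-1})_{11}=\tfrac12(\mu+k).$$

Put $\omega=\epsilon\mathcal M_{11}(\mathcal M^{-1})_{11}$, which lies in $[\epsilon k/(4\mu),1]$. The Sherman–Morrison formula gives $\widehat{dy}_1=dy_1/(1+\omega)$. The error is therefore at least $\omega|dy_1|/2$. ∎

### 5.4 Comparison with Published Experiments

The table lists the values in [5, Tables 5.2 and 5.4], where (1.1) was solved as a dense system. The last column is the upper bound from (4.4), evaluated with constant $1$ and $\mu=\epsilon=2\times10^{-16}$.

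| Problem | AHO, reported | NT, reported | $\sqrt{\kappa_{\rm AHO}/\epsilon}$ |
|---|---|---|---|
| Type I, $n=10$ | $1.5\times10^{2}$ | $1.8\times10^{8}$ | $8.7\times10^{8}$ |
| Type I, $n=20$ | $5.7\times10^{3}$ | $4.2\times10^{9}$ | $5.3\times10^{9}$ |
| Type II, $n=10$ | $4.3\times10^{11}$ | $4.7\times10^{13}$ | $4.6\times10^{13}$ |
| Type II, $n=20$ | $3.7\times10^{11}$ | $3.5\times10^{13}$ | $4.3\times10^{13}$ |

The last two columns agree within a factor of five, while the AHO values span nine orders of magnitude. This is only an illustration: the final values of $\mu$ were not reported, and the two methods ended at different iterates.

## 6 Conclusions and Future Work

Under Assumptions 1.1 and 1.2, the ordering that Gu observed holds, up to constants, in three situations:

- at every iterate, with his scaling (1.3);
- at every iterate with any diagonal row scaling of $\mathcal J_B$, under uniform strict complementarity;
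- at most feasible points close to the central path, again with any such scaling.

It fails in general, and (4.4) is the exact relation that replaces it. The gap between the condition numbers does not enter the one-step bound (4.9).

That bound does contain $\|d\|/\mu$, and Theorem 4.5 shows that a large ratio $\|XZ\|_2/\mu$ forces a large TTT condition number. This suggests that the observed differences in accuracy and conditioning both come from the iterates that each method reaches. We have not proved this for complete finite precision runs. We have also not optimized the dependence of the constants on $n$.

## Appendix

### A Proof of Lemma 2.2

We use $\|\mathcal K\|_2\le2$ and $q\bullet\mathcal Kq\ge\|q\|^2/4$. By (2.1), the subspaces $\mathcal PL$ and $\mathcal DL^\perp$ are orthogonal complements. Let $\Pi$ be the orthogonal projector onto the first. For every $U$,

$$\|(I-\Pi)\mathcal PU\|=\max_{0\ne V\in L^\perp}\frac{\mu\,U\bullet V}{\|\mathcal DV\|}.$$

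Maximizing over unit $U$, and arguing in the same way for $\Pi\mathcal D$, we obtain

$$\|(I-\Pi)\mathcal P\|_2=\mu\Lambda_d,\qquad \|\Pi\mathcal D\|_2=\mu\Lambda_p.\tag{A.1}$$

Throughout, $p=\mathcal P\,dX$ and $q=\mathcal D\,dZ$.

*The first block column.* Suppose that $\mathcal J_{\mathcal K}d=(r,0,0)$. Then $p\in\mathcal PL$, $q\in\mathcal DL^\perp$ and $p+\mathcal Kq=r$. Taking the inner product with $q$ gives $\|q\|\le4\|r\|$. Hence

$$\|p\|+\|q\|\asymp\|r\|.\tag{A.2}$$

Also $\|dy\|\asymp\|dZ\|$. Taking $r=0$ proves nonsingularity. Every pair $(dX,dZ)\in L\times L^\perp$ arises from some $r$, so (A.2) and (2.3) give $\|\mathcal G_{\mathcal K}\|_2\asymp\Lambda$.

*Dependence on $\mathcal K$.* Suppose that $\mathcal J_{\mathcal K}d=(0,V_0,\mathcal AU_0)$. Any right-hand side with zero first block has this form, with $\|U_0\|\lesssim\|\mathcal AU_0\|$. Then $dX-U_0\in L$ and $dZ-V_0\in L^\perp$, so

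$$(I-\Pi)p=(I-\Pi)\mathcal PU_0,\qquad \Pi q=\Pi\mathcal DV_0.\tag{A.3}$$

Rewrite $p+\mathcal Kq=0$ as

$$\Pi p+\mathcal K(I-\Pi)q=-(I-\Pi)p-\mathcal K\Pi q.$$

By (A.1)–(A.3), $\|q\|\lesssim\mu\Lambda(\|U_0\|+\|V_0\|)$. For another operator $\mathcal K'$ as in (2.2), we have $\mathcal J_{\mathcal K'}d=((\mathcal K'-\mathcal K)q,V_0,\mathcal AU_0)$. Consequently

$$\|\mathcal F_{\mathcal K}-\mathcal F_{\mathcal K'}\|_2\lesssim\|\mathcal G_{\mathcal K'}\|_2\,\mu\Lambda\lesssim\nu.\tag{A.4}$$

*A lower bound on $\mathcal F_{\mathcal K}$.* For the same system,

$$\mu\,|dX\bullet dZ|=|p\bullet q|=q\bullet\mathcal Kq\gtrsim\|p\|^2+\|q\|^2.$$

First take $V_0=0$ and a unit $U_0$ attaining the first norm in (A.1). Then $\|p\|\ge\mu\Lambda_d$ and $dX\bullet dZ=U_0\bullet dZ$, so $\|dZ\|\gtrsim\mu\Lambda_d^2$. Next take $U_0=0$ and a unit $V_0$ attaining the second norm. Then $\|q\|\ge\mu\Lambda_p$ and $dX\bullet dZ=dX\bullet V_0$, so $\|dX\|\gtrsim\mu\Lambda_p^2$.

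Thus $\|\mathcal F_{\mathcal K}\|_2\gtrsim\nu$ for every $\mathcal K$. With (A.4), all these norms are comparable. One of them is $\kappa_0$, so $\|\mathcal F_{\mathcal K}\|_2\asymp\kappa_0\gtrsim\nu$.

*The bound $\nu\gtrsim1$.* Let $o_1,o_n$ be orthonormal left singular vectors of $H$ for its extreme singular values $h_1\asymp1$ and $h_n\asymp\sqrt\mu$. The unit matrix $T=(o_1o_n^T+o_no_1^T)/\sqrt2$ satisfies

$$\|\mathcal P^TT\|=h_1h_n\asymp\sqrt\mu,\qquad \|\mathcal D^TT\|=\frac{\mu}{h_1h_n}\asymp\sqrt\mu.$$

Decompose $T=\mathcal PU+\mathcal DV$ with $U\in L$ and $V\in L^\perp$. The two terms are orthogonal, so $\|U\|,\|V\|\le\Lambda$. Therefore

$$1=\mathcal P^TT\bullet U+\mathcal D^TT\bullet V\lesssim\sqrt\mu\,\Lambda=\sqrt\nu.$$

*The remaining bounds.* We have

$$\mathcal F_{\mathcal K}(V_0,\mathcal AU_0)=(U_0,V_0,0)-\mathcal G_{\mathcal K}(\mathcal PU_0+\mathcal K\mathcal DV_0),$$

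so $\kappa_0\lesssim1+\Lambda\lesssim\Lambda$. Finally, (2.1) gives $\Lambda\lesssim1/\mu$ and $\|\mathcal J_{\mathcal K}\|_2\asymp1$. ∎

### B Proof of Lemma 4.4

If $\mu\gtrsim1$, then $s\asymp1$, and $\chi\asymp1$ by Lemma 2.3 and (4.2). So we may assume that $\mu$ is small.

Since $X+Z\preceq Z+\frac32\mu Z^{-1}$, each singular value $h$ of $H$ satisfies $h^2+\mu/h^2\gtrsim1$. Also $\sqrt\mu\lesssim h\lesssim1$. Hence $h\asymp1$ if $h\ge\mu^{1/4}$, and $h\asymp\sqrt\mu$ otherwise. Both cases occur.

Let $E$ be the orthogonal projector onto the span of the left singular vectors in the first case, and put $E'=I-E$. The SVD of $H$ gives

$$\phi_i^2\asymp E_{ii}+\mu,\qquad \psi_i^2\asymp E'_{ii}+\mu,$$

where $E_{ii}$ now denotes an entry of $E$. It also gives, for all $T\in\mathbf S^n$,

$$\begin{aligned}\|ETE\|&\lesssim\|\mathcal P^TT\|\lesssim\|ETE\|+\sqrt\mu\,\|T\|,\\ \|E'TE'\|&\lesssim\|\mathcal D^TT\|\lesssim\|E'TE'\|+\sqrt\mu\,\|T\|.\end{aligned}\tag{B.1}$$

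In particular $\max(\phi_i,\psi_i)\asymp1$. Put $\tau=\max_i\phi_i\psi_i\asymp s\sqrt\mu$.

With $\mathcal N$ as in §4.1, and because $\mathcal K$ is diagonal,

$$\chi\asymp\max_{T\ne0}\frac{\|\mathcal NT\|}{w(T)},\qquad w(T)=\|\mathcal P^TT\|+\|\mathcal D^T\mathcal KT\|.$$

By (2.1),

$$w(T)^2\ge\mathcal P^TT\bullet\mathcal D^T\mathcal KT=\mu\,T\bullet\mathcal KT\ge\mu\|T\|^2/2.\tag{B.2}$$

*Upper bound.* Let $D$ be the diagonal projector onto the indices with $E_{ii}\ge1/2$, and put $D'=I-D$. These indices have $\psi_i\lesssim\tau$, and the others have $\phi_i\lesssim\tau$. Column $i$ of $E-D$ has norm $\min(E_{ii},E'_{ii})^{1/2}$, so $\|E-D\|\lesssim\tau$.

By (4.3), $N_{ij}\lesssim1$ always, and $N_{ij}\lesssim\tau$ when $i$ and $j$ lie in different classes. Since $\mathcal K$ multiplies entries by numbers in $[1/2,3/2]$,

$$\begin{aligned}\|\mathcal NT\|&\lesssim\|DTD\|+\|D'(\mathcal KT)D'\|+\tau\|T\|\\ &\lesssim\|ETE\|+\|E'(\mathcal KT)E'\|+\tau\|T\|\ \lesssim\ (1+\tau/\sqrt\mu)\,w(T).\end{aligned}$$

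The last step uses (B.1) and (B.2). Hence $\chi\lesssim s$.

*Lower bound.* Choose $i$ with $\phi_i\psi_i=\tau$. For every $j$,

$$N_{ij}\gtrsim\min(\phi_i,\psi_i)(\phi_j+\psi_j)\gtrsim\tau.\tag{B.3}$$

Write the $i$-th coordinate vector as $e_i=\alpha u+\gamma v$. Here $u$ and $v$ are unit vectors in the ranges of $E$ and $E'$, with $\alpha,\gamma\ge0$ and $\alpha^2+\gamma^2=1$. Put $T_0=uv^T+vu^T$.

The compression of $\mathcal K$ to the subspace $\{T:T=E'TE'\}$ is at least $\frac12I$. So there is $T_1$ in this subspace, with $\|T_1\|\le3\|T_0\|<5$, such that $T=T_0+T_1$ satisfies $E'(\mathcal KT)E'=0$. Since also $ETE=0$, (B.1) gives $w(T)\lesssim\sqrt\mu$.

On the other hand,

$$u^TTe_i=\gamma,\qquad v^TTe_i=\alpha+\gamma\,v^TT_1v\ge\alpha-5\gamma.$$

Thus $\|Te_i\|\ge\max(\gamma,\alpha-5\gamma)\ge(\alpha+\gamma)/7\ge1/7$. By (B.3), $\|\mathcal NT\|\gtrsim\tau$. Therefore $\chi\gtrsim\tau/\sqrt\mu\asymp s$. ∎
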